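# Proper Dynamic Regret on Hadamard Manifolds with One or Two Gradients per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general dynamic regret for geodesically convex losses on a Hadamard manifold. The algorithms of Hu, Wang and Abernethy (2023) adapt to an unknown path length $P_T$. They query $\Theta(\log T)$ gradients per round, pay a curvature factor $\sqrt\zeta$, and leave the decision set to obtain gradient-variation bounds. We give deterministic, proper algorithms whose number of queries per round is independent of the horizon. One subgradient per round yields $O(\sqrt{\zeta(1+P_T)T})$ regret, which answers a question of those authors. For smooth non-negative losses, let $B_T$ be the smaller of the gradient variation and the comparator loss. One gradient per round yields the leading term $\sqrt{\zeta(1+P_T)B_T}$. Two gradients yield $\sqrt{(1+P_T)B_T}$, with no curvature factor and no logarithm. With $O(1+\log\zeta)$ gradients, curvature disappears from the lower-order term as well.

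## 1 Introduction

In online convex optimization (OCO), a learner repeatedly chooses a point and then pays a convex loss selected by an adversary. Many natural decision spaces, such as hyperbolic space and the positive definite matrices, are curved, and the natural losses on them are geodesically convex (gsc-convex). Much of Euclidean OCO extends to these spaces, but the known extensions need more gradients and often have larger regret.

Let $\mathcal N$ be a gsc-convex subset of a Hadamard manifold $\mathcal M$. The *general dynamic regret* of decisions $x_1,\dots,x_T$ against comparators $u_1,\dots,u_T\in\mathcal N$ is
$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
We bound it through the path length, the gradient variation and the comparator loss:
$$P_T=\sum_{t=2}^T d(u_t,u_{t-1}),\qquad V_T=\sum_{t=2}^T\sup_{x\in\mathcal N}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad F_T=\sum_{t=1}^T f_t(u_t).$$

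**Table 1.** Summary of bounds, suppressing the diameter and the Lipschitz and smoothness constants. Here $B_T=\min\{V_T,F_T\}$, $\zeta$ is the curvature factor of Definition 1, and $\delta$ controls how far an improper learner may leave $\mathcal N$.

| Result | Gradients per round | Proper | Order of dynamic regret |
|---|---|---|---|
| Hu et al. (2023), Lipschitz | $\Theta(\log T)$ | yes | $\sqrt{\zeta(1+P_T)T}$ |
| Hu et al. (2023), smooth | $\Theta(\log T)$ | no | $\sqrt{\zeta(P_T(\zeta+\delta^{-2})+B_T+1)(1+P_T)+B_T\ln T}$ |
| Wang et al. (2023) | $\Theta(\log T)$ | assumed | $\zeta\sqrt{(1+P_T+V_T)(1+P_T)}$ |
| Theorem 2 | 1 | yes | $\sqrt{\zeta(1+P_T)T}$ |
| Theorem 4 | 1 | yes | $\sqrt{(1+P_T)F_T}+\zeta^2(1+P_T)$ |
| Theorem 5, explicit moves | 1 | yes | $\sqrt{\zeta(1+P_T)B_T}+\zeta^{5/4}(1+P_T)$ |
| Theorem 5, explicit moves | 2 | yes | $\sqrt{(1+P_T)B_T}+\zeta^{5/4}(1+P_T)$ |
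| Theorem 5, exact moves | $q\ge2$ | yes | $\sqrt{(1+P_T)B_T}+\zeta^{1/(2q-2)}(1+P_T)$ |

The first difficulty is that $P_T$ is unknown. The usual remedy runs $\Theta(\log T)$ experts with different step sizes. In Euclidean space the experts can share one gradient, because a linearized loss is convex. On a manifold the linearization is generally not convex, so existing methods query a gradient for each expert. Hu et al. (2023) asked whether $\Omega(\log T)$ queries per round are necessary.

The second difficulty is the constraint. Projection distorts an optimistic step by enough to destroy the usual gradient-variation analysis. Roux et al. (2025) avoid this with implicit updates, which need a growing number of gradients in each round.

Our algorithms, called Cascade, address both difficulties. They need no knowledge of $T$, $P_T$, $V_T$ or $F_T$, and use no function values. Our contributions are the following.

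- We give a meta algorithm that adapts to $P_T$ while running a *single* base learner. It shows that one query per round suffices.
- We give a proper optimistic base learner with one gradient per round. A second gradient removes curvature from the leading term. The resulting best-of-both-worlds bound, Theorem 5, is our main result.
- We show that one gradient already gives a curvature-free leading term in the small-loss bound.

## 2 Preliminaries

**OCO with gradient queries.** In round $t$ the learner chooses $x_t$ and then queries $\nabla f_t$ at $q$ points. For all our algorithms these points lie in $\mathcal N$, and the first is $x_t$. A learner is *proper* if $x_t\in\mathcal N$ for all $t$. In our theorems, $O(\cdot)$ hides only absolute constants.

**Riemannian manifolds.** A Hadamard manifold is complete, simply connected and of non-positive sectional curvature. Each exponential map $\mathrm{Exp}_x$ is a diffeomorphism, with inverse $\mathrm{Log}_x$. We write $[x,y]_\lambda=\mathrm{Exp}_x(\lambda\,\mathrm{Log}_xy)$. Parallel transport along the geodesic from $x$ to $y$ is $\Gamma_x^y$, and $\Pi$ is the metric projection onto $\mathcal N$.

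A function is gsc-convex if it is convex along geodesics. It then satisfies $f(y)\ge f(x)+\langle\nabla f(x),\mathrm{Log}_xy\rangle$. It is $L$-gsc-smooth if $\|\nabla f(y)-\Gamma_x^y\nabla f(x)\|\le L\,d(x,y)$, which implies
$$f(y)\le f(x)+\langle\nabla f(x),\mathrm{Log}_xy\rangle+\tfrac L2d(x,y)^2.$$
Appendix E states the comparison inequalities we use.

## 3 Related Work

### 3.1 OCO in Euclidean Space

**Static regret.** Srebro et al. (2010) prove small-loss bounds for smooth losses. Chiang et al. (2012) prove gradient-variation bounds, which Rakhlin and Sridharan (2013) extend to general optimism. Our optimistic step adapts the forward-backward-forward method of Tseng (2000) and reuses the previous gradient as in Popov (1980). Following an inexact proximal step by a correction is the idea of Solodov and Svaiter (1999).

**Dynamic regret.** Zinkevich (2003) introduces path-length bounds. Zhang et al. (2018) obtain the optimal rate $\sqrt{(1+P_T)T}$ with an ensemble. Zhao et al. (2024) obtain $\sqrt{(1+P_T+B_T)(1+P_T)}$ with one gradient per round, and we borrow their practice of cancelling movement costs with negative terms.

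Our meta algorithm has several Euclidean relatives. Jacobsen and Cutkosky (2022) add the iterates of learners working at different scales, and Zhang et al. (2023) decompose the comparator over time scales. Streeter and McMahan (2012) double a step size once enough reward has accumulated. Lookahead (Zhang et al., 2019) interpolates between a slow and a fast iterate.

### 3.2 Online Learning on Riemannian Manifolds

Wang et al. (2021) analyze Riemannian online gradient descent (R-OGD). Hu et al. (2023) introduce the problem studied here. Wang et al. (2023) use one gradient per expert, assuming that the unprojected iterates remain feasible. The monograph of Wang and Shi (2026) surveys these methods.

The closest later work is by Roux et al. (2025), whose implicit optimistic method is proper and has curvature-free regret. It uses one fixed step size, so it does not adapt to $P_T$. Its inner accuracy tightens with $t$, so even its cheaper implementation has a query bound that grows logarithmically in $t$. Curvature-free static regret is also known for horospherically convex losses (Sahinoglu and Shahrampour, 2025).

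For nonsmooth problems on hyperbolic space, Criscitiello (2026) and Wu et al. (2026) prove that deterministic methods need $\Omega(\zeta/\epsilon^2)$ queries to reach relative accuracy $\epsilon$ in high dimension.

## 4 Path-Length Bound with One Gradient

**Assumption 1.** $\mathcal M$ is a Hadamard manifold with sectional curvature at least $\kappa$, where $\kappa\le0$.

**Assumption 2.** $\mathcal N$ is compact and gsc-convex, with diameter at most $D$.

**Assumption 3.** Each $f_t$ is gsc-convex on $\mathcal N$, with $\|\nabla f_t\|\le G$ there. In this section, $\nabla f_t$ may be a subgradient.

**Definition 1.** Let $\zeta(r)=r\sqrt{|\kappa|}\coth(r\sqrt{|\kappa|})$, read as $1$ when $r\kappa=0$. We write $\zeta=\zeta(D)$ and $R=D+P_T$.

In each round the meta algorithm hands an anchor $z_t\in\mathcal N$ and a step size $\eta_t$ to a base learner. The base learner plays $x_t$ and returns a point $z_t^+\in\mathcal N$ and a *charge* $a_t\in[0,H^2]$. Each of our base learners satisfies, for all $u\in\mathcal N$,
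$$f_t(x_t)-f_t(u)\le\varphi_t(u)+\frac{\eta_ta_t}{16},\qquad\text{where}\quad\varphi_t(u)=\frac{d(z_t,u)^2-d(z_t^+,u)^2}{2\eta_t}.\tag{1}$$

> **Algorithm 1. Cascade: meta algorithm**
>
> **Data:** $H>0$ and $z_1\in\mathcal N$.
>
> For $k\ge0$, set $\theta_k=2^kH$ and $y_k=z_1$. For $k\ge1$, set $b_k=D/\theta_k$ and $c_k=0$. The quantities $\sigma_k=\sum_{j\ge k}b_j$ and $S_k=d(y_{k-1},y_k)/\sigma_k$ always refer to current values.
>
> **For** $t=1,2,\dots$:
>
> 1. Send $z_t=y_0$ and $\eta_t=\sigma_1$ to the base learner. Receive $z_t^+$ and $a_t$.
> 2. Set $y_0\leftarrow z_t^+$, $c_1\leftarrow c_1+a_t$ and $k\leftarrow1$.
> 3. While $S_k\ge\theta_k$ or $c_k\ge\theta_k^2$, *close* level $k$:
>    - Call the closure a *success* if $S_k\ge\theta_k$, and a *failure* otherwise.
>    - Replace each of $y_0,\dots,y_k$ by the point $[y_k,y_{k-1}]_{\sigma_{k+1}/\sigma_k}$.
>    - Double $b_k$ after a success, and halve it after a failure.
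>    - Set $c_{k+1}\leftarrow c_{k+1}+c_k$, then $c_k\leftarrow0$ and $k\leftarrow k+1$.

The points $y_0,y_1,\dots$ move more and more slowly. Closing a level merges a fast point into a slower one, and non-positive curvature makes this merge lower the regret bound by $b_kS_k^2/2$. After a success, that gain pays for doubling $b_k$. The diameter prevents a success when $b_k$ has its initial value, so successes never outnumber failures. This limits how often each level has to follow the comparator.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $z_t^+\in\mathcal N$ and $a_t\in[0,H^2]$. Let $A=\sum_{t=1}^Ta_t$. Algorithm 1 keeps $\eta_t\le D/H$ and performs at most $2T/3$ closures in $T$ rounds. For all $u_1,\dots,u_T\in\mathcal N$,*
$$\sum_{t=1}^T\Big(\varphi_t(u_t)+\frac{\eta_ta_t}{16}\Big)\le13\sqrt{DRA}+2HR-\frac H{4D}\sum_{t=1}^Td(z_t^+,z_{t+1})^2.$$

Only levels with $4^k\le T$ ever close, so $O(\log T)$ points need to be stored. Our first base learner is the R-OGD step
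$$x_t=z_t,\qquad z_t^+=\Pi\,\mathrm{Exp}_{x_t}(-\eta_t\nabla f_t(x_t)).\tag{2}$$

**Theorem 2.** *Under Assumptions 1–3, run Algorithm 1 with (2), $a_t=8\zeta\|\nabla f_t(x_t)\|^2$ and $H=G\sqrt{8\zeta}$. This uses one subgradient per round, and for every $T$ and every comparator sequence,*
$$\text{D-Regret}_T\le43\,G\sqrt{\zeta D(D+P_T)T}.$$

Both proofs are in Appendix A.

**Remark 1.** A learner facing a fixed loss is an offline method. The lower bound quoted in Section 3.2 therefore shows that deterministic one-query learners cannot avoid $\sqrt\zeta$ on nonsmooth losses, even for $P_T=0$. Smoothness lets us do better.

## 5 Proper Gradient-Variation Bound

**Assumption 4.** Each $f_t$ is $L$-gsc-smooth on $\mathcal N$.

**Base algorithm.** Fix an anchor $z\in\mathcal N$ and a step size $\eta$. Call a pair $p\in\mathcal N$, $h\in T_p\mathcal M$ *admissible* if
$$\langle\mathrm{Log}_pz-\eta h,\mathrm{Log}_pv\rangle\le0\quad\text{for all }v\in\mathcal N.$$
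This is the optimality condition of a constrained proximal step for a function with gradient $h$ at $p$. A *move* turns a point $s\in\mathcal N$ and a vector $m\in T_s\mathcal M$ into an admissible pair. We use two kinds.

- The **explicit move** sets $w=\mathrm{Exp}_z(-\eta\Gamma_s^zm)$, $p=\Pi w$ and $h=(\mathrm{Log}_pz-\mathrm{Log}_pw)/\eta$.
- The **exact move** takes a fixed point $p$ of $y\mapsto\Pi\,\mathrm{Exp}_y(\mathrm{Log}_yz-\eta\Gamma_s^ym)$ and sets $h=\Gamma_s^pm$.

In Euclidean space both return $(\Pi(z-\eta m),m)$. Neither move queries a loss. The explicit move costs one projection. We do not bound the cost of computing the exact move, so results that use it concern query complexity only.

**Lemma 1.** *Under Assumptions 1 and 2, both moves are well defined and return admissible pairs with $\|h\|\le\|m\|$. Suppose also that $\eta\le D/H$ and $m=\nabla f(s)$, where $f$ satisfies Assumptions 3 and 4. Then*
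$$\|\nabla f(p)-h\|\le\tilde L\,\big(d(s,z)+d(z,p)\big),$$
*where $\tilde L=L+|\kappa|DG^2/(3H)$ for the explicit move and $\tilde L=L$ for the exact move.*

We consider four configurations, and set $H=14\Lambda$ in each.

| Configuration | Move | Gradients $q$ | $\chi$ | $\Lambda$ |
|---|---|---|---|---|
| I | explicit | $1$ | $\zeta$ | $\sqrt\zeta LD+\zeta^{5/4}G$ |
| II | explicit | $2$ | $1$ | $\sqrt\zeta LD+\zeta^{5/4}G$ |
| III | exact | $1$ | $\zeta$ | $\sqrt\zeta(LD+G)$ |
| IV | exact | $\ge2$ | $1$ | $\zeta^{1/(2q-2)}LD+G$ |

> **Algorithm 2. Cascade$_v$: base algorithm in round $t$** (with $x_0=z_1$ and $f_0=0$)
>
> 1. Receive $z_t$ and $\eta_t$, and use them in every move of this round.
> 2. Let $(p_1,h_1)=\mathrm{Move}(x_{t-1},\nabla f_{t-1}(x_{t-1}))$ and play $x_t=p_1$.
> 3. For $j=2,\dots,q$, let $(p_j,h_j)=\mathrm{Move}(p_{j-1},\nabla f_t(p_{j-1}))$.
> 4. With residuals $e_{t,j}=\nabla f_t(p_j)-h_j$, return $z_t^+=\Pi\,\mathrm{Exp}_{p_q}(-\eta_te_{t,q})$ and $a_t=32\chi\|e_{t,1}\|^2$.

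**Lemma 2.** *Suppose Assumptions 1–4 hold and $\eta_t\le D/H$. In each configuration, $a_t\le H^2$, and for all $u\in\mathcal N$,*
$$f_t(x_t)-f_t(u)\le\varphi_t(u)+\frac{\eta_ta_t}{16}-\frac{d(z_t,x_t)^2+d(x_t,z_t^+)^2}{16\eta_t}.$$

**Proof sketch.** Split the gradient at $p_j$ as $h_j+e_{t,j}$. Admissibility handles $h_j$ without any lower bound on curvature. The factor $\zeta$ therefore multiplies only the last squared residual $\|e_{t,q}\|^2$. For $q\ge2$ that residual compares two gradients of the same loss, and smoothness makes it small enough to absorb $\zeta$.

**Meta algorithm.** Cascade$_v$ is Algorithm 1 run with Algorithm 2. The residual $e_{t,1}$ depends on the change in the loss and on the movement of the learner. The negative terms in Theorem 1 and Lemma 2 together cancel the movement.

**Theorem 3.** *Under Assumptions 1–4, Cascade$_v$ is proper, queries $q$ gradients per round, and in each configuration satisfies*
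$$\text{D-Regret}_T=O\Big(\sqrt{\chi D(D+P_T)V_T}+\Lambda(D+P_T)\Big).$$

The proofs for this section are in Appendix B.

## 6 Small-Loss Bound with One Gradient

**Assumption 5.** Each $f_t$ is non-negative and $L$-gsc-smooth on $\mathcal M$.

When the losses are also gsc-convex outside $\mathcal N$, a short R-OGD step pays no curvature factor. The proof compares with a nearby point on a geodesic to $u$, a familiar device in the analysis of gradient methods (Nesterov, 2013). At that smaller scale the distortion is negligible.

**Lemma 3.** *Suppose Assumptions 1–3 hold and $f_t$ is gsc-convex and $L$-gsc-smooth on $\mathcal M$. If $\eta_tL\le\zeta^{-2}$ and $\eta_tG\le\zeta^{-2}D$, then step (2) satisfies*
$$f_t(x_t)-f_t(u)\le\varphi_t(u)+2\eta_t\|\nabla f_t(x_t)\|^2\quad\text{for all }u\in\mathcal N.$$

**Theorem 4.** *Suppose Assumptions 1–3 and 5 hold and the losses are gsc-convex on $\mathcal M$. Run Algorithm 1 with (2), $a_t=32\|\nabla f_t(x_t)\|^2$ and $H=6\zeta^2(LD+G)$. This uses one gradient per round, and*
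$$\text{D-Regret}_T=O\Big(\sqrt{D(D+P_T)\min\{LF_T,G^2T\}}+\zeta^2(LD+G)(D+P_T)\Big).$$

The proofs are in Appendix C.

## 7 Best-of-Both-Worlds Bound

The charges of Cascade$_v$ are controlled by the gradient norms as well as by the gradient variation. It therefore attains both types of bound without any further aggregation, as we prove in Appendix D.

**Theorem 5.** *Under Assumptions 1–5, Cascade$_v$ is proper and queries $q$ gradients per round. For every $T$ and all $u_1,\dots,u_T\in\mathcal N$,*
$$\text{D-Regret}_T=O\Big(\sqrt{\chi D(D+P_T)\min\{V_T,LF_T\}}+(\Lambda+\chi LD)(D+P_T)\Big).$$
*In particular, two gradients and explicit moves give*
$$O\Big(\sqrt{D(D+P_T)\min\{V_T,LF_T\}}+\big(\sqrt\zeta LD+\zeta^{5/4}G\big)(D+P_T)\Big),$$
*while $q=2+\lceil\ln\zeta\rceil$ gradients and exact moves give*
$$O\Big(\sqrt{D(D+P_T)\min\{V_T,LF_T\}}+(LD+G)(D+P_T)\Big).$$

**Remark 2.** Compared with the best-of-both-worlds theorem of Hu et al. (2023), configurations II and IV remove the leading factor $\sqrt\zeta$, the term $\sqrt{B_T\ln T}$ and the improper decisions, using as few as two gradients. With explicit moves the lower-order coefficient is $\zeta^{5/4}$, against their $\zeta+\sqrt\zeta/\delta$. With exact moves it is $\sqrt\zeta$ already for $q=2$.

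**Remark 3.** The leading term $\sqrt{D(D+P_T)V_T}$ is optimal even in flat space. Linear losses with gradients of norm at most $g$ can force regret $\Omega(g\sqrt{D(D+P_T)T})$ (Zhang et al., 2018), and they have $V_T\le4g^2T$.

## 8 Conclusion

One gradient per round suffices to adapt to an unknown path length on a Hadamard manifold. For smooth losses, two suffice for a proper learner to match the Euclidean leading term. We leave open whether a proper learner can achieve a curvature-free leading term in $V_T$ with one gradient, and whether a constant number of gradients can remove $\zeta$ from the lower-order term.

## References

- M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces.* De Gruyter, 2014.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, S. Zhu. Online optimization with gradual variations. COLT, 2012.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
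- C. Criscitiello, N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT, 2023.
- Z. Hu, G. Wang, J. Abernethy. Minimizing dynamic regret on geodesic metric spaces. COLT, 2023.
- A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.
- L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- C. Roux, D. Martínez-Rubio, S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
- E. Sahinoglu, S. Shahrampour. Online optimization on Hadamard manifolds: Curvature independent regret bounds on horospherically convex objectives. arXiv:2509.11236, 2025.
- M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
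- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.
- K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.
- P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
- X. Wang, G. Shi. Riemannian online learning. arXiv:2612.14508, 2026.
- X. Wang, Z. Tu, Y. Hong, Y. Wu, G. Shi. No-regret online learning over Riemannian manifolds. NeurIPS, 2021.
- X. Wang, D. Yuan, Y. Hong, Z. Hu, L. Wang, G. Shi. Riemannian optimistic algorithms. arXiv:2308.16004, 2023.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
- H. Zhang, S. Sra. First-order methods for geodesically convex optimization. COLT, 2016.
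- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- M. R. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS, 2019.
- Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. NeurIPS, 2023.
- P. Zhao, Y.-J. Zhang, L. Zhang, Z.-H. Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. *JMLR*, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 1

All the points $y_k$ stay in $\mathcal N$ by convexity. The closures of level $k$ divide the rounds into *level-$k$ blocks*, the last of which may be unfinished. The value of $b_k$ entering $\eta_t$ is constant on each such block. Level $k$ closes only after all lower levels have closed in the same round, and at that moment $c_k$ is the total charge of its block.

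At the end of each round,
$$S_k<\theta_k\quad\text{and}\quad c_k<\theta_k^2\qquad\text{for all }k\ge1.\tag{3}$$
Indeed, levels that closed have $S_k=c_k=0$, the level where the loop stopped satisfies (3) by the loop condition, and higher levels are unchanged.

Let $n_k$ be the number of closures of level $k$ in $T$ rounds. Let $C_k$ be the sum of $b_kS_k^2$ over those closures, evaluated just before each one, and put $C=\sum_kC_k$.

**Step 1: counting closures.** The ratio $b_k\theta_k/D$ starts at $1$ and is always an integer power of two. Just before a success,
$$b_k\theta_k<\sigma_k\theta_k\le d(y_{k-1},y_k)\le D,$$
so the ratio is at most $1/2$. Hence $b_k\le D/\theta_k$ at all times. It follows that $\eta_t\le D/H$ and that each level has no more successes than failures. Each failure ends a block of charge at least $\theta_k^2$, so
$$n_k\le2A/\theta_k^2,\qquad\text{and}\quad n_k=0\ \text{ if }\ \theta_k^2>A.\tag{4}$$
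Since $A\le TH^2$, the loop terminates and $\sum_{k\ge1}n_k\le2T/3$.

**Step 2: following the comparator.** Using current values, define
$$\Phi_k(u)=\frac{d(y_k,u)^2-d(y_{k-1},u)^2}{2\sigma_k}.$$
This function is $S_k$-Lipschitz by Lemma 4(b). The triangle inequality gives $|\Phi_k|\le DS_k$ on $\mathcal N$.

Line 2 of the algorithm increases $\Phi_1$ by exactly $\varphi_t$. Now consider a closure of level $k$. Put $\lambda=\sigma_{k+1}/\sigma_k$, so that $1-\lambda=b_k/\sigma_k$, and let $\bar y=[y_k,y_{k-1}]_\lambda$. By Lemma 4(a), the closure increases $\Phi_{k+1}(u)$ by
$$\frac{d(y_k,u)^2-d(\bar y,u)^2}{2\sigma_{k+1}}\ge\Phi_k(u)+\frac{(1-\lambda)\,d(y_k,y_{k-1})^2}{2\sigma_k}=\Phi_k(u)+\frac{b_kS_k^2}2.\tag{5}$$
The closure sets $\Phi_k$ to zero. The functions $\Phi_j$ with $j<k$ were zero and remain so. Those with $j>k+1$ do not change. The update of $b_k$ affects only $\sigma_1,\dots,\sigma_k$, and so changes none of these functions.

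Regard line 2 as a closure of level $0$, with $n_0=T$. Give each level $k\ge1$ a reference point $v_k$, initially $u_1$, and let $W=\sum_k\Phi_k(v_k)$. Initially $W=0$. Immediately before level $k-1$ closes in round $t$, reset $v_k$ to $u_t$.

At that moment $S_k$ has not yet changed in round $t$. By (3), the reset lowers $W$ by at most $\theta_k$ times the distance that $v_k$ moves. The point $v_k$ follows a subsequence of the comparators, so it moves at most $\min\{P_T,Dn_{k-1}\}$ in total.

Line 2 raises $W$ by $\varphi_t(u_t)$. When a level $k\ge1$ closes we have $v_k=v_{k+1}=u_t$, so $W$ rises by at least $b_kS_k^2/2$, by (5). Therefore
$$\sum_{t=1}^T\varphi_t(u_t)+\frac C2\le W_{\rm final}+\sum_{k\ge1}\theta_k\min\{P_T,Dn_{k-1}\}.$$
By (4) and Lemma 6, the last sum is at most
$$2HP_T+\sum_{j\ge1}\min\{2P_T\theta_j,\,4DA/\theta_j\}\le2HP_T+12\sqrt{DP_TA}.$$
For $k\ge2$, the final $\Phi_k$ is zero unless level $k-1$ has closed. By (4) this requires $\theta_k\le2\sqrt A$. With (3), we get $W_{\rm final}\le2HD+4D\sqrt A$. Thus
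$$\sum_{t=1}^T\varphi_t(u_t)+\frac C2\le2HR+4D\sqrt A+12\sqrt{DP_TA}.\tag{6}$$

**Step 3: paying the charges.** Write $\sum_t\eta_ta_t/16=\sum_kK_k$. Here $K_k=\sum_tb_{k,t}a_t/16$, and $b_{k,t}$ is the value of $b_k$ at the start of round $t$.

The charge of the current level-$k$ block through round $t$ is $a_t$ plus the value of $c_1+\dots+c_k$ at the start of that round. By (3), it is at most $\sum_{j=0}^k\theta_j^2\le\frac43\theta_k^2$. A block on which $b_k=b$ thus contributes at most $b\theta_k^2/12$ to $K_k$.

Consider the potential $\Psi=b_k\theta_k^2/6$.

- If the block ends in a failure, $\Psi$ falls by $b\theta_k^2/12$, which covers the contribution.
- If it ends in a success, the contribution plus the rise in $\Psi$ is at most $b\theta_k^2/4\le bS_k^2/4$.
- If it is unfinished, its contribution is at most the final $\Psi$.

Summing over blocks gives $K_k\le C_k/4+D\theta_k/6$. Also $K_k\le DA/(16\theta_k)$, because $b_k\le D/\theta_k$. Lemma 6 then gives
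$$\sum_{t=1}^T\frac{\eta_ta_t}{16}\le\frac C4+\sum_{k\ge1}\min\Big\{\frac{D\theta_k}6,\frac{DA}{16\theta_k}\Big\}\le\frac C4+\frac{D\sqrt A}2.\tag{7}$$

**Step 4: movement of the anchor.** Just before level $k$ closes, $y_0=y_{k-1}$. The closure therefore moves $y_0$ by $(1-\lambda)d(y_k,y_{k-1})=b_kS_k$. Apply Cauchy–Schwarz over the closures of round $t$:
$$d(z_t^+,z_{t+1})^2\le\Big(\sum b_k\Big)\Big(\sum b_kS_k^2\Big)\le\frac DH\sum b_kS_k^2.$$
Summing over rounds,
$$\frac H{4D}\sum_{t=1}^Td(z_t^+,z_{t+1})^2\le\frac C4.\tag{8}$$
Add (6), (7) and (8). The terms in $C$ cancel, and $4.5\sqrt D+12\sqrt{P_T}\le13\sqrt R$ by Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 2

We have $a_t\le H^2$, and gsc-convexity together with Lemma 5 gives (1). Theorem 1 bounds the regret by $13H\sqrt{DRT}+2HR$. Since $R\le DT$, this is at most $15H\sqrt{DRT}$. Finally, $15\sqrt8<43$. ∎

## Appendix B. Proofs for Section 5

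### B.1 Proof of Lemma 1

*Exact move.* The defining map is continuous from $\mathcal M$ to $\mathcal N$. Restrict it to a closed geodesic ball containing $\mathcal N$. This ball is homeomorphic to a closed Euclidean ball, so Brouwer's theorem gives a fixed point $p\in\mathcal N$. Lemma 4(c) shows that $(p,h)$ is admissible. We have $\|h\|=\|m\|$, and smoothness gives $\|\nabla f(p)-h\|\le L\,d(s,p)\le L(d(s,z)+d(z,p))$.

*Explicit move.* Here $\mathrm{Log}_pz-\eta h=\mathrm{Log}_pw$, so Lemma 4(c) again gives admissibility. The left inequality in Lemma 4(d) says that $\mathrm{Log}_p$ is nonexpansive. Hence $\eta\|h\|\le d(z,w)=\eta\|m\|$.

Let $\gamma(\tau)=[z,p]_\tau$ and $Y(\tau)=\mathrm{Log}_{\gamma(\tau)}z-\mathrm{Log}_{\gamma(\tau)}w$. Then $Y(0)=\eta\Gamma_s^zm$ and $Y(1)=\eta h$. Since $\mathrm{Log}_{\gamma(\tau)}z=-\tau\dot\gamma(\tau)$, the covariant derivative of $Y$ is
$$\big(\mathrm{Hess}\,\tfrac12d(\cdot,w)^2-I\big)\dot\gamma.$$
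Both endpoints of $\gamma$ are within $\eta G$ of $w$, so all of $\gamma$ is. By Lemma 4(e,f), the derivative has norm at most $|\kappa|\eta^2G^2d(z,p)/3$. Integrating,
$$\|h-\Gamma_z^p\Gamma_s^zm\|\le\tfrac13|\kappa|\eta G^2d(z,p).$$
Two applications of smoothness give $\|\nabla f(p)-\Gamma_z^p\Gamma_s^zm\|\le L(d(s,z)+d(z,p))$. Add the two estimates and use $\eta\le D/H$. ∎

### B.2 Proof of Lemma 2

Put $\varepsilon=\tilde LD/H$. In configurations I and II, the bound $|\kappa|D^2\le\zeta^2$ gives
$$\varepsilon\le\frac1{14\sqrt\zeta}+\frac1{588\sqrt\zeta}\le\frac1{7\sqrt\zeta}.$$
In III we have $\varepsilon\le\zeta^{-1/2}$, and in IV we have $\varepsilon\le\zeta^{-1/(2q-2)}$. So in every configuration
$$\chi\varepsilon^2\le1\qquad\text{and}\qquad H\ge14\sqrt\chi\,G.\tag{9}$$
Lemma 1 gives $\|e_{t,1}\|\le2G$, hence $a_t\le128\chi G^2\le H^2$.

We now drop the index $t$. For an admissible pair $(p,h)$ and any $v\in\mathcal N$, Lemma 4(d) gives
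$$-\langle h,\mathrm{Log}_pv\rangle\le-\frac1\eta\langle\mathrm{Log}_pz,\mathrm{Log}_pv\rangle\le\frac{d(z,v)^2-d(z,p)^2-d(p,v)^2}{2\eta}.\tag{10}$$
Let $\alpha=d(z,x)$ and $\beta=d(x,p_q)$. By gsc-convexity at $p_1=x$ and (10),
$$f(x)-f(p_q)\le\|e_1\|\beta+\frac{d(z,p_q)^2-\alpha^2-\beta^2}{2\eta}.$$
Next use gsc-convexity at $p_q$, applying (10) to $h_q$ and Lemma 5 to $e_q$:
$$f(p_q)-f(u)\le\frac{d(z,u)^2-d(z,p_q)^2-d(z^+,u)^2}{2\eta}+\frac{\zeta\eta}2\|e_q\|^2.$$
We also have $\|e_1\|\beta\le\eta\|e_1\|^2+\beta^2/(4\eta)$. Since $\Pi$ is nonexpansive, $d(x,z^+)^2\le2\beta^2+2\eta^2\|e_q\|^2$. Combining these four inequalities with $\zeta\ge1$,
$$f(x)-f(u)-\varphi(u)+\frac{\alpha^2+d(x,z^+)^2}{16\eta}\le\eta\|e_1\|^2+\zeta\eta\|e_q\|^2-\frac{\alpha^2+\beta^2}{8\eta}.$$
Because $a/16=2\chi\|e_1\|^2$ and $\chi\ge1$, it remains to show
$$\zeta\|e_q\|^2\le\chi\|e_1\|^2+\frac{\alpha^2+\beta^2}{8\eta^2}.\tag{11}$$

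*Configurations I and III.* Here $q=1$ and $\chi=\zeta$, so (11) is immediate.

*Configuration II.* Lemma 1 gives $\eta\|e_2\|\le\varepsilon(\alpha+d(z,p_2))\le\varepsilon(2\alpha+\beta)$. Thus
$$\zeta\eta^2\|e_2\|^2\le5\zeta\varepsilon^2(\alpha^2+\beta^2)\le\tfrac5{49}(\alpha^2+\beta^2),$$
which implies (11).

*Configuration IV.* Apply (10) to $(p_j,h_j)$ with $v=p_{j+1}$, and to $(p_{j+1},h_{j+1})$ with $v=p_j$. Adding the two,
$$-\langle h_j,\mathrm{Log}_{p_j}p_{j+1}\rangle-\langle h_{j+1},\mathrm{Log}_{p_{j+1}}p_j\rangle\le-\frac{d(p_j,p_{j+1})^2}\eta.$$
Since $h_{j+1}=\Gamma_{p_j}^{p_{j+1}}\nabla f(p_j)$, the left side equals $\langle e_j,\mathrm{Log}_{p_j}p_{j+1}\rangle$. Hence $d(p_j,p_{j+1})\le\eta\|e_j\|$. Smoothness then gives $\|e_{j+1}\|\le L\,d(p_j,p_{j+1})\le\varepsilon\|e_j\|$. Therefore $\zeta\|e_q\|^2\le\zeta\varepsilon^{2q-2}\|e_1\|^2\le\|e_1\|^2$. ∎

### B.3 Proof of Theorem 3

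Every $p_j$ lies in $\mathcal N$, and round $t$ queries $\nabla f_t$ only at $p_1,\dots,p_q$. Define
$$E=\sum_{t=1}^T\|e_{t,1}\|^2,\qquad Q=\sum_{t=1}^T\big(d(z_t,x_t)^2+d(x_t,z_t^+)^2+d(z_t^+,z_{t+1})^2\big).$$
Lemma 2, Theorem 1 and the bound $1/\eta_t\ge H/D$ give
$$\text{D-Regret}_T\le74\sqrt{\chi DRE}+2HR-\frac{HQ}{16D}.\tag{12}$$

The first move of round 1 has $m=0$, so $\|e_{1,1}\|\le G$. For $t\ge2$, Lemma 1 applied to $f_{t-1}$ gives
$$\|e_{t,1}\|\le\|\nabla f_t(x_t)-\nabla f_{t-1}(x_t)\|+\tilde L\big(d(x_{t-1},z_{t-1}^+)+d(z_{t-1}^+,z_t)+d(z_t,x_t)\big).$$
Hence $E\le G^2+2V_T+6\tilde L^2Q$.

Substitute this into (12) and split the square root. By (9), the term coming from $G^2$ is $O(HR)$. For the terms in $Q$, the AM–GM inequality and (9) give
$$74\tilde L\sqrt{6\chi DRQ}-\frac{HQ}{16D}\le24\cdot74^2\,\chi\varepsilon^2HR=O(HR).$$
The regret is therefore $O(\sqrt{\chi DRV_T}+HR)$, and $H=14\Lambda$. ∎

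## Appendix C. Proofs for Section 6

### C.1 Proof of Lemma 3

Drop the index $t$. Put $g=\nabla f(x)$, $w=\mathrm{Exp}_x(-\eta g)$, $\lambda=\zeta^{-2}$ and $v=[w,u]_\lambda$.

Smoothness and $\eta L\le\lambda$ give $f(w)\le f(x)-(1-\lambda/2)\eta\|g\|^2$. By gsc-convexity,
$$f(x)+\langle g,\mathrm{Log}_xv\rangle\le f(v)\le(1-\lambda)f(w)+\lambda f(u).$$
Together these imply
$$\lambda\big(f(x)-f(u)\big)\le-\langle g,\mathrm{Log}_xv\rangle-\Big(1-\frac{3\lambda}2\Big)\eta\|g\|^2.\tag{13}$$

Convexity of the distance gives $d(x,v)\le\eta G+\lambda D\le2\lambda D$. By Lemma 4(f),
$$\zeta(d(x,v))\le1+\tfrac43|\kappa|D^2\lambda^2\le1+\tfrac43\lambda.$$
Lemma 4(d) at the vertex $x$ of the triangle $x,w,v$ now yields
$$-\langle g,\mathrm{Log}_xv\rangle\le\frac{d(x,v)^2-d(w,v)^2}{2\eta}+\Big(\frac12+\frac{2\lambda}3\Big)\eta\|g\|^2.\tag{14}$$
Since $d(w,v)=\lambda\,d(w,u)$, Lemma 4(a) gives
$$d(x,v)^2-d(w,v)^2\le(1-\lambda)\eta^2\|g\|^2+\lambda\big(d(x,u)^2-d(w,u)^2\big).\tag{15}$$

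When (13)–(15) are combined, the coefficient of $\eta\|g\|^2$ is
$$\frac{1-\lambda}2+\frac12+\frac{2\lambda}3-1+\frac{3\lambda}2=\frac{5\lambda}3.$$
Divide by $\lambda$ and use $d(\Pi w,u)\le d(w,u)$. ∎

### C.2 Proof of Theorem 4

We have $a_t\le32G^2\le H^2$. Since $\eta_t\le D/H$, Lemma 3 applies and gives (1). By Theorem 1,
$$\text{D-Regret}_T\le74\sqrt{DR\sum_{t=1}^T\|\nabla f_t(x_t)\|^2}+2HR.$$
Assumption 3 gives the bound in terms of $G^2T$. Lemma 7 gives the bound in terms of $LF_T$, since $LD\le H$. ∎

## Appendix D. Proof of Theorem 5

Theorem 3 gives the bound in terms of $V_T$. For the other bound, Lemma 1 shows that
$$\|e_{t,1}\|\le\|\nabla f_t(x_t)\|+\|\nabla f_{t-1}(x_{t-1})\|.$$
Hence $E\le4\sum_t\|\nabla f_t(x_t)\|^2$. Insert this in (12), drop the negative term and apply Lemma 7:
$$\text{D-Regret}_T=O\big(\sqrt{\chi DRLF_T}+\chi LDR+HR\big).$$
Both bounds hold for the same run, so their minimum does too.

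The two special cases are configurations II and IV. For $q=2+\lceil\ln\zeta\rceil$, we have $\zeta^{1/(2q-2)}\le\sqrt e$. ∎

## Appendix E. Technical Lemmas

**Lemma 4 (standard facts).** *Under Assumptions 1 and 2, the following hold for all points of $\mathcal M$ and all $\lambda\in[0,1]$.*

(a) *The function $d(u,\cdot)$ is gsc-convex, and*
$$d(u,[x,y]_\lambda)^2\le(1-\lambda)d(u,x)^2+\lambda\,d(u,y)^2-\lambda(1-\lambda)d(x,y)^2.$$

(b) *The function $u\mapsto d(x,u)^2-d(y,u)^2$ is $2d(x,y)$-Lipschitz.*

(c) *The projection $\Pi$ is nonexpansive, and $\langle\mathrm{Log}_{\Pi w}w,\mathrm{Log}_{\Pi w}v\rangle\le0$ for all $v\in\mathcal N$.*

(d) *We have*
$$d(p,y)^2\le d(y,u)^2-d(p,u)^2+2\langle\mathrm{Log}_py,\mathrm{Log}_pu\rangle\le\zeta(d(p,u))\,d(p,y)^2.$$

(e) *At $x$, the function $\frac12d(\cdot,w)^2$ has gradient $-\mathrm{Log}_xw$, and its Hessian has eigenvalues in $[1,\zeta(d(x,w))]$.*

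(f) *The function $\zeta(r)$ is nondecreasing, and $\max\{1,r\sqrt{|\kappa|}\}\le\zeta(r)\le1+|\kappa|r^2/3$.*

Parts (a) and (b) are in Sturm (2003, Section 2), where (b) is the quadruple comparison inequality. Part (c) is Bačák (2014, Theorem 2.1.12). In (d), the left inequality is the law of cosines in non-positive curvature, and the right one is Zhang and Sra (2016, Lemma 5). Part (e) is the Hessian comparison theorem, as stated in Criscitiello and Boumal (2023, Lemma 5). Part (f) lists elementary properties of $x\coth x$.

**Lemma 5.** *For $p,u\in\mathcal N$, $g\in T_p\mathcal M$ and $p^+=\Pi\,\mathrm{Exp}_p(-\eta g)$,*
$$-\langle g,\mathrm{Log}_pu\rangle\le\frac{d(p,u)^2-d(p^+,u)^2}{2\eta}+\frac{\zeta\eta}2\|g\|^2.$$

*Proof.* Apply the right inequality of Lemma 4(d) with $y=\mathrm{Exp}_p(-\eta g)$. Then use $d(p,u)\le D$ and $d(p^+,u)\le d(y,u)$. ∎

**Lemma 6.** *For $\alpha,\beta\ge0$ and $\theta_k=2^kH$, we have $\sum_{k\ge1}\min\{\alpha\theta_k,\beta/\theta_k\}\le4\sqrt{\alpha\beta}$.*

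*Proof.* The sum vanishes if $\alpha\beta=0$. Otherwise split it according to whether $\theta_k\le\sqrt{\beta/\alpha}$. Each part is a geometric series with sum at most $2\sqrt{\alpha\beta}$. ∎

**Lemma 7.** *Suppose Assumption 5 holds and $\text{D-Regret}_T\le\sqrt{a\sum_t\|\nabla f_t(x_t)\|^2}+b$ with $a,b\ge0$. Then*
$$\text{D-Regret}_T\le\sqrt{8aLF_T}+2aL+2b.$$

*Proof.* We use the self-bounding argument of Srebro et al. (2010) and Hu et al. (2023). By smoothness and non-negativity,
$$0\le f_t\big(\mathrm{Exp}_x(-\nabla f_t(x)/L)\big)\le f_t(x)-\frac{\|\nabla f_t(x)\|^2}{2L}.$$
Let $r=\text{D-Regret}_T$, which we may assume is non-negative. Then $\sum_t\|\nabla f_t(x_t)\|^2\le2L(F_T+r)$, so
$$r\le\sqrt{2aLF_T}+\sqrt{2aLr}+b\le\sqrt{2aLF_T}+aL+\frac r2+b.$$
Rearranging proves the claim. ∎
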